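# A LIMITING CRITIC FOR PREDICTABLE WASSERSTEIN TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-sample test that keeps retraining its critic produces dependent scores. For an entropy-regularized Lipschitz dictionary, Anonymous (2026) proves a Gaussian null limit, recovery of the dictionary discrepancy, and consistency, using martingale limit theory and a separate optimization argument. We derive all three conclusions from the ratio of two softmax weights. This ratio shows that the critic converges to the plain average of the best signed dictionary functions, which is zero under the null. The scores then differ from an i.i.d. sequence by errors that vanish in mean square, so the classical law of large numbers and central limit theorem suffice. The proof also lowers the null moment requirement from $2+\delta$ to $2$ and identifies the growth rate of the statistic under fixed alternatives.

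## 1 INTRODUCTION

A two-sample test decides from data whether two laws $P$ and $Q$ agree. On a metric space, one can look for a one-Lipschitz function $f$, called a *critic*, whose mean contrast $(P-Q)f=\int f\,\mathrm dP-\int f\,\mathrm dQ$ is large. The best possible contrast is the Wasserstein–1 distance. A fitted critic overstates its contrast on the training sample, so it is natural to evaluate it on observations it has not seen.

A single held-out sample gives conditionally independent evaluations (Kübler et al., 2022). Retraining along the stream uses more of the data and gives martingale differences under the null. These can be calibrated by betting (Shekhar and Ramdas, 2024) or by martingale normal approximation (Chatterjee and Ramdas, 2026). When the null variance of a learned score collapses, added noise can restore a Gaussian limit (Rinaldo et al., 2019; Dai et al., 2022; Corradi et al., 2024).

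Anonymous (2026) combines retraining and added noise with softmax weights on a finite Lipschitz dictionary. That paper's main result, its Proposition 3.2, gives both null calibration and consistency. The proof there, which is the only one we know, treats the two hypotheses separately. The null argument passes through Burkholder's inequality, a conditional Lindeberg condition, and the martingale central limit theorem (Hall and Heyde, 1980). The alternative argument uses the variational description of softmax and a general consistency theorem.

The ideas behind our proof have precedents. Gibbs measures concentrate on optimizers at low temperature (Hwang, 1980), and exponential weights stabilize inference about a minimum of means (Zhang et al., 2024). Luedtke and van der Laan (2016) point out that a learned rule may have no limit when the optimum is tied, which motivates their martingale approach. Closest to our argument, Whitehouse et al. (2025, Theorem 3.3) obtain an i.i.d. expansion for a softmax-smoothed policy value in which tied actions receive equal weight. Their theorem concerns bounded outcomes and an independent training sample. Replacing a function fitted out of sample by its mean-square limit is also a standard step in semiparametric inference (Chernozhukov et al., 2018).

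Our contribution is to show that these ideas reduce the whole of Proposition 3.2 to i.i.d. theory. The dictionary critic has an explicit deterministic limit, and the null is the case in which every signed dictionary function is tied. One comparison therefore handles both hypotheses, under second moments. The test itself is due to Anonymous (2026), but the proof uses none of that paper's results. Its further theorems on anytime validity and general critic classes are not our subject.

Section 2 recalls the test, Section 3 states the theorem and explains the argument, and Section 4 concludes. The complete proof is in Appendix A.

## 2 DICTIONARY CRITIC SCORES

### 2.1 Observations and perturbations

Let $(\mathcal X,d)$ be a Polish metric space with base point $x_0$. Write $\mathcal P_r$ for the Borel laws under which $d(\cdot,x_0)$ has a finite $r$th moment. Round $i$ reveals $X_i\sim P$, $Y_i\sim Q$, and uniform random signs $E_i,R_i,R_{i1},R_{i2},\ldots$. All these variables are independent, within and across rounds. The history $\mathcal G_i$ includes rounds $1,\ldots,i$ and is independent of later rounds.

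Put $D_i=d(X_i,Y_i)$, so that $\mathbb ED_i^r<\infty$ for $P,Q\in\mathcal P_r$. The test uses either the pair-distance or the anchor perturbation,

$$H_i^{\mathrm D}=R_iD_i,\qquad H_i^{\mathrm A}=\sum_{\ell\ge1}v_\ell R_{i\ell}\{d(X_i,a_\ell)-d(Y_i,a_\ell)\}.$$

Here the anchors $a_\ell\in\mathcal X$ are fixed, and the fixed weights $v_\ell\ge0$ sum to one. Choose $s\in\{\mathrm D,\mathrm A\}$. In both cases $|H_i^s|\le D_i$ and $\mathbb E(H_i^s\mid X_i,Y_i)=0$. When $P=Q=\pi\in\mathcal P_2$, set $\kappa_\pi^s=\mathbb E(H_1^s)^2$. Orthonormality of the signs gives

$$\kappa_\pi^{\mathrm D}=\mathbb ED_1^2,\qquad \kappa_\pi^{\mathrm A}=2\sum_{\ell\ge1}v_\ell^2\operatorname{Var}\{d(X_1,a_\ell)\},$$

which are the constants in Anonymous (2026).

### 2.2 Softmax weights and the test statistic

The dictionary consists of fixed one-Lipschitz functions $h_1,\ldots,h_K$ vanishing at $x_0$. Set $h_{-j}=-h_j$ and $J=\{\pm1,\ldots,\pm K\}$. Given deterministic training sizes $r_i<i$ and temperatures $\vartheta_i>0$, define

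$$\widehat\mu_{ij}=\frac1{r_i}\sum_{t\le r_i}\{h_j(X_t)-h_j(Y_t)\},\qquad
w_{ij}=\frac{e^{\widehat\mu_{ij}/\vartheta_i}}{\sum_{k\in J}e^{\widehat\mu_{ik}/\vartheta_i}},\qquad
f_i=\sum_{j\in J}w_{ij}h_j. \tag{1}$$

Grouping $j$ with $-j$ gives the $\sinh/\cosh$ formula of Anonymous (2026, equation (3)). During a fixed finite initialization we take $w_{ij}=1/(2K)$, so that $f_i=0$. Periodic updates correspond to piecewise constant $r_i$ and $\vartheta_i$. The weights $w_{ij}$ are always $\mathcal G_{i-1}$-measurable.

For constants $\tau\ge0$ and $\rho>0$, the score in round $i$ is

$$\xi_i=f_i(X_i)-f_i(Y_i)+\tau H_i^s+\rho E_i. \tag{2}$$

The accumulated quantities and the statistic are

$$S_n=\sum_{i\le n}\xi_i,\qquad V_n=\sum_{i\le n}\xi_i^2,\qquad
A_n^2=\sum_{i\le n}\mathbb E(\xi_i^2\mid\mathcal G_{i-1}),\qquad T_n=\frac{S_n}{\sqrt{V_n}},$$

where $0/0=0$. The test rejects when $T_n$ exceeds an upper standard normal quantile.

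## 3 CALIBRATION AND DRIFT FROM ONE LIMIT

### 3.1 The limiting critic

For $P,Q\in\mathcal P_1$, define the population contrasts, their maximum, and the set of maximizers by

$$\mu_j=(P-Q)h_j,\qquad \mu=\max_{j\in J}\mu_j=\max_{1\le j\le K}|(P-Q)h_j|,\qquad M=\{j\in J:\mu_j=\mu\}.$$

The *limiting critic* averages the maximizers. We score it with the same observations and signs as in (2):

$$f_*=\frac1{|M|}\sum_{j\in M}h_j,\qquad \xi_i^*=f_*(X_i)-f_*(Y_i)+\tau H_i^s+\rho E_i. \tag{3}$$

Since $f_*$ is deterministic, the $\xi_i^*$ are i.i.d. with mean $\mu$. For $P,Q\in\mathcal P_2$, averaging over the signs removes the cross terms in the square, leaving

$$\nu:=\mathbb E(\xi_1^*)^2=\mathbb E\{f_*(X_1)-f_*(Y_1)\}^2+\tau^2\mathbb E(H_1^s)^2+\rho^2\in(0,\infty). \tag{4}$$

**Theorem 3.1** (Calibration and drift under second moments)**.** *Use the critic* (1) *with $r_i\to\infty$, $\vartheta_i\to0$, and $r_i\vartheta_i^2\to\infty$. Let $\tau\ge0$, $\rho>0$, and $s\in\{\mathrm D,\mathrm A\}$.*

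*(i) If $P,Q\in\mathcal P_1$, then $(P-Q)f_i\to\mu$ almost surely.*

*(ii) If $P,Q\in\mathcal P_2$, then*

$$\frac{S_n}n\xrightarrow{\mathbb P}\mu,\qquad \frac{V_n}n\xrightarrow{\mathbb P}\nu,\qquad \frac{A_n^2}n\xrightarrow{\mathbb P}\nu.$$

*Hence $T_n/\sqrt n\xrightarrow{\mathbb P}\mu/\sqrt\nu$, and $T_n\xrightarrow{\mathbb P}+\infty$ whenever $\mu>0$.*

*(iii) If $P=Q=\pi\in\mathcal P_2$, then $\nu=\tau^2\kappa_\pi^s+\rho^2$ and $T_n\xrightarrow{d}N(0,1)$.*

The theorem contains every assertion of Proposition 3.2 in Anonymous (2026), whose null conclusions assume $\pi\in\mathcal P_{2+\delta}$ for some $\delta>0$. The proof rests on the identity

$$\frac{w_{ij}}{w_{ik}}=\exp\left\{\frac{\widehat\mu_{ij}-\widehat\mu_{ik}}{\vartheta_i}\right\}. \tag{5}$$

Take $k\in M$. If $j\notin M$, the numerator in the exponent has a negative limit, and the ratio tends to zero. If $j\in M$, the numerator has size $r_i^{-1/2}\ll\vartheta_i$, and the ratio tends to one. The weights thus become uniform on $M$, which lets us replace $\xi_i$ by $\xi_i^*$.

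### 3.2 Comparison with the original proof

Table 1 lists the arguments that this replacement makes unnecessary. The original proof needs an excess moment for the first two entries. Here the limit theorems are applied only to $\xi_i^*$ and $(\xi_i^*)^2$, so two moments are enough.

Table 1: Tools used for each conclusion. Numbered results in the middle column are those of Anonymous (2026).

| Conclusion | Original proof | Present proof |
|---|---|---|
| Null limit of $S_n/\sqrt n$ | Conditional Lindeberg condition and martingale CLT (Lemma E.1, Theorem C.2) | I.i.d. CLT and orthogonal errors |
| Null limit of $V_n/n$ | Burkholder bound for $V_n-A_n^2$ (Lemma E.3, Theorem C.2) | I.i.d. law of large numbers |
| Vanishing null critic | Hyperbolic-function bound | Ratio (5) |
| Drift recovery | Entropy variational principle and empirical-to-population bound | Ratio (5) |
| Consistency | Separate power theorem (Theorem C.8, Corollary F.1) | The same law of large numbers |

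The second moment is the least that the stated variance limit allows for the pair-distance perturbation with $\tau>0$. Indeed, if $\kappa_\pi^{\mathrm D}<\infty$, Fubini's theorem gives $\mathbb E\,d(X_1,y)^2<\infty$ for some $y$, so $\pi\in\mathcal P_2$.

## 4 CONCLUDING REMARKS

Slow cooling makes the dictionary critic converge even when its population optimum is tied. Calibration and consistency then reduce to properties of one fixed critic. The original route remains useful for other purposes: it gives finite-sample bounds along the way, and its general null theorems allow critics that do not converge. Neither feature is needed for the dictionary theorem.

## AI USE STATEMENT

This note and its proof were produced by an AI system.

## A PROOF OF CALIBRATION AND DRIFT

We use two classical limit theorems for i.i.d. real variables $Z_i$ (Durrett, 2019, Chapters 2 and 3). The strong law gives $n^{-1}\sum_{i\le n}Z_i\to\mathbb EZ_1$ almost surely when $\mathbb E|Z_1|<\infty$. The central limit theorem gives $n^{-1/2}\sum_{i\le n}Z_i\xrightarrow{d}N(0,\mathbb EZ_1^2)$ when $\mathbb EZ_1=0$ and $0<\mathbb EZ_1^2<\infty$.

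*Proof of Theorem 3.1.* *Step 1: the weights become uniform on $M$.* Fix $k\in M$ and consider (5) after initialization. The difference $\widehat\mu_{ij}-\widehat\mu_{ik}$ is the average of the first $r_i$ terms of the i.i.d. sequence

$$(h_j-h_k)(X_t)-(h_j-h_k)(Y_t),\qquad t\ge1.$$

These terms have mean $\mu_j-\mu$ and absolute value at most $2D_t$.

If $j\notin M$, the mean is negative. The strong law and $\vartheta_i\to0$ send the exponent in (5) to $-\infty$, so $w_{ij}\le w_{ij}/w_{ik}\to0$ almost surely. Therefore

$$\mu-(P-Q)f_i=\sum_{j\notin M}w_{ij}(\mu-\mu_j)\longrightarrow0\qquad\text{a.s.},$$

which proves (i).

Assume from now on that $P,Q\in\mathcal P_2$. If $j\in M$, the exponent in (5) has mean zero and variance at most $4\,\mathbb ED_1^2/(r_i\vartheta_i^2)\to0$. Thus $w_{ij}/w_{ik}\xrightarrow{\mathbb P}\mathbf 1(j\in M)$ for every $j\in J$. Dividing each ratio by the sum of all $2K$ ratios gives

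$$w_{ij}\xrightarrow{\mathbb P}w_j^*:=\mathbf 1(j\in M)/|M|.$$

Hence $\varepsilon_i:=\sum_{j\in J}|w_{ij}-w_j^*|$ tends to zero in probability. Since $\varepsilon_i\le2$, also $\mathbb E\varepsilon_i^2\to0$.

*Step 2: comparison with the i.i.d. scores.* The perturbations in (2) and (3) cancel, so

$$e_i:=\xi_i-\xi_i^*=\sum_{j\in J}(w_{ij}-w_j^*)\{h_j(X_i)-h_j(Y_i)\}. \tag{6}$$

Thus $|e_i|\le\varepsilon_iD_i$, where $\varepsilon_i$ depends only on earlier rounds and is independent of $D_i$. This and the Cauchy–Schwarz inequality give

$$\mathbb Ee_i^2\le\mathbb E\varepsilon_i^2\;\mathbb ED_1^2\to0,\qquad
\mathbb E\bigl|\xi_i^2-(\xi_i^*)^2\bigr|\le\mathbb Ee_i^2+2\sqrt{\nu\,\mathbb Ee_i^2}\to0. \tag{7}$$

Because $\mathbb E\{(\xi_i^*)^2\mid\mathcal G_{i-1}\}=\nu$ and conditional expectation contracts $L^1$, it follows that $\mathbb E(\xi_i^2\mid\mathcal G_{i-1})\to\nu$ in $L^1$. Averaging these three limits over $i\le n$ shows that

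$$\frac{S_n}n-\frac1n\sum_{i\le n}\xi_i^*,\qquad \frac{V_n}n-\frac1n\sum_{i\le n}(\xi_i^*)^2,\qquad \frac{A_n^2}n-\nu$$

all tend to zero in $L^1$. By the strong law, the two i.i.d. averages converge to $\mu$ and $\nu$. Since $\nu>0$, we have $\mathbb P(V_n=0)\to0$ and $T_n/\sqrt n=(S_n/n)/\sqrt{V_n/n}\xrightarrow{\mathbb P}\mu/\sqrt\nu$. This proves (ii).

*Step 3: the null is a complete tie.* If $P=Q=\pi$, every $\mu_j$ is zero. Then $M=J$, the functions $h_j$ and $h_{-j}$ cancel in (3), and $f_*=0$. Equation (4) becomes $\nu=\tau^2\kappa_\pi^s+\rho^2$.

By (6), $\mathbb E(e_i\mid\mathcal G_{i-1})=\sum_j(w_{ij}-w_j^*)\mu_j=0$. For $t<i$, the error $e_t$ is $\mathcal G_{i-1}$-measurable, so $\mathbb E(e_te_i)=0$. Consequently, (7) gives

$$\mathbb E\left(\frac{S_n}{\sqrt n}-\frac1{\sqrt n}\sum_{i\le n}\xi_i^*\right)^2=\frac1n\sum_{i\le n}\mathbb Ee_i^2\longrightarrow0.$$

The $\xi_i^*$ are i.i.d. with mean zero and variance $\nu$, so the central limit theorem yields $S_n/\sqrt n\xrightarrow{d}N(0,\nu)$. Step 2 gives $V_n/n\xrightarrow{\mathbb P}\nu>0$, and Slutsky's theorem gives $T_n\xrightarrow{d}N(0,1)$. This proves (iii). □
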